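# The Optimal Convergence Rate of Multiplicative Extremum Seeking for Antenna Pointing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a damped two-degree-of-freedom (2-DOF) antenna can be pointed when its torque is the measured cost multiplied by a bounded open-loop dither. The cost is unknown, positive and strongly convex, with bounded Hessian. The dither is any measurable signal of amplitude at most $\sigma\ge1$. We show that if the two principal moments of inertia transverse to the elevation axis differ, then no dither makes the worst-case pointing error eventually smaller than a constant multiple of $(\sigma t)^{-1/2}$. Given bounds on the cost and the initial state, two chirps with different sweep laws attain this order. If the two moments are equal, an error of order $1/t$ is attainable.

## 1. Introduction

An antenna that does not know where its source lies must find it from the received power. Signal is lost for as long as the search lasts, so the speed of the search matters as well as its final accuracy.

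Extremum seeking addresses such problems by probing the plant with a dither. Classical averaging (Krstić and Wang, 2000) and Lie bracket averaging (Dürr et al., 2013) give convergence to a neighborhood of the optimum. For mechanical systems, the corresponding tool is the symmetric product approximation (Bullo, 2002; Suttner, 2021; Wang, 2026). Wang, Ashrafiuon and Nersesov (2025) apply it to an antenna. Their torque is a periodic signal times the measured cost, and they state local practical stability for separable costs and a small azimuth gain.

Exact convergence has been obtained for other plants with richer controllers. Abdelgalil and Taha (2020) make the oscillations vanish without knowing the optimal value. Yilmaz et al. (2024) obtain convergence rates by combining chirped probing with a high-pass filter and growing gains. On the side of lower bounds, Pearlmutter (2005) limits how fast queries can approach an optimum when measurements are noisy. Our measurements are exact.

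The obstruction studied here is mechanical: an azimuth dither exerts a centrifugal torque on the elevation axis. Suttner (2021, Remark 2) identifies this kind of remainder in the averaged system, and cancels it when it is a constant combination of the input vector fields. For an antenna, its coefficient depends on the unmeasured elevation.

In this paper, we keep the multiplicative feedback of Wang et al. (2025) and optimize over all bounded dithers. We make two contributions, both for positive, strongly convex costs with bounded Hessian.

(i) For an inertially asymmetric antenna, we prove a worst-case lower bound of order $(\sigma t)^{-1/2}$, in the sense of the upper limit. It holds for every waveform, so it cannot be obtained by high-frequency averaging. It applies even when the designer knows that the cost is one of two suitable quadratics.

(ii) We construct a dither that matches this bound in both $t$ and $\sigma$, on any prescribed bounded set of initial states and without separability. For a symmetric antenna we obtain the rate $1/t$.

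We know of no earlier result that determines the optimal rate for this feedback structure.

The exponent has a simple heuristic explanation. An elevation motion confined to a window of width $\delta$ has mean square velocity $O(\sigma\delta)$, and the feedback turns this into a mean restoring torque $O(\sigma\delta^2)$. That torque must balance the centrifugal one, so the mean square azimuth velocity is $O(\sigma\delta^2)$. This last quantity is also the convergence rate of the azimuth.

Section 2 describes the model and the problem. Section 3 proves the lower and upper bounds. Section 4 gives an example, and Section 5 concludes.

## 2. Problem Statement and Preliminaries

*Notation:* The Euclidean norm is $|\cdot|$, and $\mathbf i:=[1\ 0]^\top$. We write $\partial_ih$ for $\partial h/\partial\theta_i$, and $\dot h$ for the derivative of $h(\theta(t))$. Differential relations hold almost everywhere.

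### 2.1 Modeling of the Antenna Pointing System

The antenna has principal moments $I_x,I_y,I_z>0$, elevation $\theta_1$, azimuth $\theta_2$ and damping coefficients $d_1,d_2>0$. Its body angular velocity is $\omega=[-\dot\theta_2\sin\theta_1\ \ \dot\theta_1\ \ \dot\theta_2\cos\theta_1]^\top$. With $m(\theta_1):=I_x\sin^2\theta_1+I_z\cos^2\theta_1$, Lagrange's equations are

$$
I_y\ddot\theta_1+d_1\dot\theta_1=\tau_1+\tfrac12m'(\theta_1)\dot\theta_2^2,\qquad
\frac{d}{dt}\big(m(\theta_1)\dot\theta_2\big)+d_2\dot\theta_2=\tau_2. \tag{1}
$$

Put $M:=\operatorname{diag}\{I_y,m\}$, $N:=M^{-1}$ and $D:=\operatorname{diag}\{d_1,d_2\}$. Note that $m'=(I_x-I_z)\sin2\theta_1$.

**Remark 1.** Wang et al. (2025) start from the same mechanism, but then let the three components of $\omega$ evolve freely. We retain the kinematic constraint above, and all our results concern (1). The centrifugal term also occurs in their model, as part of $C(\omega)\omega$, but its mean over the dither is missing from their averaged system. We therefore do not use their stability result.

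### 2.2 Problem Statement

**Assumption 1.** The cost $h:\mathbb R^2\to\mathbb R$ is smooth, the eigenvalues of $\nabla^2h$ lie in $[\mu,h_M]$ with $\mu>0$, and the minimum value $h_*=h(\theta_*)$ is positive.

The pointing error is $e:=\theta-\theta_*$. We consider all control laws

$$
\tau=u(t)\,h(\theta),\qquad |u(t)|\le\sigma, \tag{2}
$$

where $u:[0,\infty)\to\mathbb R^2$ is measurable. We take $\sigma\ge1$. A change of the torque unit replaces $1$ by any positive number.

Fix $0<\mu\le h_M$, $0<h_-\le h_+$ and $R>0$. A cost and an initial state are *admissible* if Assumption 1 holds, $h_*\in[h_-,h_+]$ and $|e(0)|+|\dot\theta(0)|\le R$. Our objective is to estimate

$$
\mathcal V(\sigma):=\inf_{|u|\le\sigma}\ \sup_{\text{admissible}}\ \limsup_{t\to\infty}\sqrt t\,|e(t)|,
$$

where a solution with finite escape time contributes $+\infty$.

The lower bound uses only two costs. For a cost $h$, define

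$$
k(\theta):=\frac{h(\theta)m'(\theta_1)}{2m(\theta_1)^2},\qquad \kappa:=k(\theta_*),\qquad m_*:=m(\theta_{1*}).
$$

Hats mark the quantities belonging to a second cost $\hat h$.

**Definition 1.** Two costs satisfying Assumption 1 are *separated* if $(\kappa-\hat\kappa)(\kappa m_*^2-\hat\kappa\hat m_*^2)>0$.

**Remark 2.** The following pairs are separated.

- *Unknown peak power.* The difference $\hat h-h$ is a nonzero constant, and $m'(\theta_{1*})\ne0$.
- *Mirror sources.* Here $\hat h_*=h_*$, $\hat\theta_{1*}=-\theta_{1*}$ and $m'(\theta_{1*})\ne0$.
- *Nearby sources.* Here $I_x<I_z$, $\hat h_*=h_*$, and the elevations are distinct points of $[-\pi/4,\pi/4]$. On this interval both $m'$ and $m'/m^2$ decrease strictly.

### 2.3 Auxiliary Facts

We use two classical results.

*Finsler's lemma* (1937). If a real quadratic form $A$ is positive at every nonzero zero of a quadratic form $B$, then $A+sB$ is positive definite for some real $s$.

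*Landau's inequality* (1913). A bounded scalar function $\varphi$ on a half-line with Lipschitz derivative satisfies $\|\dot\varphi\|_\infty^2\le4\|\varphi\|_\infty\|\ddot\varphi\|_\infty$.

**Lemma 1.** *Under Assumption 1, if a solution of (1)–(2) satisfies $e\to0$ or $\int_0^\infty|e|^2dt<\infty$, then $(e,\dot\theta)\to0$.*

**Proof.** The kinetic energy $\mathcal E=\frac12\dot\theta^\top M\dot\theta$ satisfies $\dot{\mathcal E}=\dot\theta^\top\tau-\dot\theta^\top D\dot\theta$. Hence, for some $c,C>0$,

$$
\tfrac{d}{dt}\sqrt{1+\mathcal E}\le-c\sqrt{1+\mathcal E}+C(1+|\tau|).
$$

The bound $|\tau|\le\sigma(h_*+h_M|e|^2/2)$ is a bounded function plus an integrable one, so $\dot\theta$ is bounded. Thus $e\to0$ in both cases, by Barbalat's lemma. Then $\ddot\theta$ is bounded, and Landau's inequality gives $\dot\theta\to0$. ∎

## 3. Main Results

### 3.1 Control Law

We begin with the dithers that will turn out to be optimal in order. Set

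$$
c_0:=\frac{\mu h_-}{\max\{d_1I_y,d_2I_x,d_2I_z\}},\qquad a:=\frac2{\sqrt{c_0}}.
$$

Let $u=0$ before a starting time $t_0$. Afterwards let $u=\dot U$, where $\phi_i(t_0)=0$ and

$$
\begin{aligned}
U_1&=a(\sigma/t)^{1/4}\sin\phi_1,& \dot\phi_1&=\sigma^{3/4}t^{1/4}/(2a),\\
U_2&=a\,t^{-1/2}\sin\phi_2,& \dot\phi_2&=\sigma t^{1/2}/(2a).
\end{aligned} \tag{3}
$$

Thus $u_i=\frac\sigma2\cos\phi_i$ up to a vanishing term. When $I_x=I_z$, we also use

$$
U=a\,t^{-1/2}[\sin\phi\ \ \sin2\phi]^\top,\qquad\dot\phi=\sigma t^{1/2}/(3a),\qquad\phi(t_0)=0. \tag{4}
$$

Both choices satisfy $|u|\le\sigma$ for large $t_0$. We return to them in Section 3.4. Until then, $u$ is arbitrary.

### 3.2 Excitation Analysis

Dividing the momentum by the cost makes the dither additive. With $q:=M\dot\theta/h$ and $f:=\nabla h^\top Nq=\dot h/h$, the closed loop is

$$
\dot\theta=hNq,\qquad \dot q=u-DNq-fq+kq_2^2\,\mathbf i. \tag{5}
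$$

To remove the damping term, define

$$
\Psi_1(\theta):=\int_{\theta_{1*}}^{\theta_1}\frac{ds}{h(s,\theta_2)},\qquad\Psi_2(\theta):=\frac{e_2}{h_*},\qquad z:=q+D\Psi(\theta).
$$

Differentiation gives

$$
\dot z=u-fq+kq_2^2\,\mathbf i+g(\theta)q_2,\qquad 
g:=\frac1m\begin{bmatrix}d_1h\,\partial_2\Psi_1\\ d_2(h/h_*-1)\end{bmatrix}. \tag{6}
$$

Near $\theta_*$ we have $g=O(|e|^2)$ and $\partial g/\partial\theta=O(|e|)$. The Jacobian of $\Psi$ differs from $1/h_*$ times the identity by $O(|e|^2)$.

Equations (5)–(6) are exact, and $u$ cancels when two solutions are subtracted. We compare a reference solution $(\theta,q)$ for $h$ with a second solution $(\tilde\theta,\tilde q)$ for $h$, and with a solution $(\hat\theta,\hat q)$ for $\hat h$. All are driven by the same $u$. We work at times when the solutions involved satisfy

$$
|e|,|\tilde e|,|\hat e|\le\delta(t)\le\eta_0,\qquad |q|,|\tilde q|,|\hat q|\le\eta_0. \tag{7}
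$$

In Sections 3.2–3.3, the small number $\eta_0\le1$ and all constants depend only on the antenna and the costs, unless stated otherwise.

The first result limits the azimuth excitation.

**Proposition 1.** *Let $h,\hat h$ be separated. There is a smooth function $G$ of $(\theta,q,\hat\theta,\hat q)$ such that, under (7),*

$$
q_2^2\le\dot G+C(\delta q_1^2+\delta^4),\qquad |G|\le C(\delta+|q|+|\hat q|). \tag{8}
$$

**Proof.** Put $S:=q_2^2+\hat q_2^2$, $Q:=|q|^2+|\hat q|^2$ and $p:=q_1-\hat q_1$. Consider the quadratic forms

$$
A:=\kappa q_2^2-\hat\kappa\hat q_2^2,\qquad B:=-d_2(q_2-\hat q_2)\Big(\frac{q_2}{m_*}-\frac{\hat q_2}{\hat m_*}\Big).
$$

By (5)–(6),

$$
\begin{aligned}
\tfrac d{dt}(z_1-\hat z_1)&=A+O(\delta Q+\delta^2\sqrt S),\\
\tfrac12\tfrac d{dt}(q_2-\hat q_2)^2&=B+O(\delta Q),\\
\tfrac d{dt}p^2&=-2(d_1/I_y)p^2+O(\delta Q+\eta_0S).
\end{aligned}
$$

The zeros of $B$ are the multiples of $(1,1)$ and of $(m_*,\hat m_*)$. By Definition 1, $A$ has the same strict sign at these two vectors. Finsler's lemma therefore gives real numbers $a_1,a_2$ with $a_1A+a_2B\ge2S$. The function

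$$
G:=a_1(z_1-\hat z_1)+\tfrac12a_2(q_2-\hat q_2)^2-p^2
$$

obeys the stated bound, and

$$
\dot G\ge2S+2(d_1/I_y)p^2-C(\delta Q+\eta_0S+\delta^2\sqrt S).
$$

Now use $Q\le S+3q_1^2+2p^2$ and $C\delta^2\sqrt S\le S/2+C^2\delta^4/2$. For small $\eta_0$, this gives (8). ∎

### 3.3 Contraction Analysis

Next we show that two solutions for the same cost need azimuth excitation in order to merge. Let $H:=\nabla^2h(\theta_*)$ and $\ell:=h_*D^{-1}H\mathbf i$. Since $\ell_1>0$, the variables $(\ell^\top z,z_2,q)$ are smooth coordinates on the region (7) when $\eta_0$ is small. Denote their differences by

$$
X:=\ell^\top(\tilde z-z),\qquad Y:=\tilde z_2-z_2,\qquad w:=\tilde q-q,
$$

and put

$$
P:=X^2+|w|^2,\qquad\varrho:=\sqrt{P+Y^2},\qquad\beta:=q_2^2+\delta|q_2|+\delta^2q_1^2+\delta^4.
$$

Here $Y$ measures the azimuth separation. Note that $\beta\le2q_2^2+3\delta^2$.

**Proposition 2.** *There are $\gamma,C_0>0$ such that, under (7) and with $E:=\gamma(q_1^2X^2+|w|^2)$,*

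$$
\dot P\le-2E+C_0\beta\varrho^2,\qquad \Big|\frac d{dt}Y^2\Big|\le E+C_0\beta\varrho^2. \tag{9}
$$

**Proof.** Write $\Delta$ for the difference between the two solutions. Set

$$
x:=\Delta\theta,\qquad b:=|q_2|+\delta|q_1|+\delta^2,\qquad\nu:=|q_1X|+|w|.
$$

Then $b^2\le3\beta$ and $\varrho=O(\eta_0)$. From $\Delta z=w+Dx/h_*+O(\delta^2|x|)$ we get $|x|=O(\varrho)$ and

$$
\Delta(\partial_1h)=(Hx)_1+O(\delta|x|)=X+O(|w|+\delta\varrho).
$$

Since $f=q_1\partial_1h/I_y+q_2\partial_2h/m$, it follows that

$$
\Delta f=q_1X/I_y+O(\eta_0\nu+b\varrho). \tag{10}
$$

The other differences in (5)–(6) are

$$
\begin{aligned}
\Delta(fq)&=q\,\Delta f+O(b|w|+|w|^2),\\
\Delta(kq_2^2)&=O(q_2^2\varrho+|q_2||w|+|w|^2),\\
\Delta(gq_2)&=O(\delta|q_2|\varrho+\delta^2|w|),\\
\Delta(DNq)&=DN(\tilde\theta)w+O(|q_2|\varrho).
\end{aligned}
$$

The last line uses that $N_{11}$ is constant. Therefore

$$
\begin{aligned}
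\Delta\dot z&=-q\,\Delta f+O(\beta\varrho+b|w|+|w|^2),\\
\dot w&=-DN(\tilde\theta)w-q\,\Delta f+O(b\varrho+b|w|+|w|^2).
\end{aligned}
$$

Let $\mathcal R:=\eta_0\nu^2+b\varrho\nu+\beta\varrho^2$. By (10), both $\varrho q_2\Delta f$ and $w^\top q\,\Delta f$ are $O(\mathcal R)$, while $Xq_1\Delta f=q_1^2X^2/I_y+O(\mathcal R)$. Consequently,

$$
X\dot X=-\frac{\ell_1}{I_y}q_1^2X^2+O(\mathcal R),\qquad 
w^\top\dot w=-w^\top DN(\tilde\theta)w+O(\mathcal R),\qquad Y\dot Y=O(\mathcal R).
$$

Take $\gamma:=\frac12\min\{\ell_1/I_y,\,d_1/I_y,\,d_2/\max m\}$. For small $\eta_0$, Young's inequality bounds the remainders in $\dot P$ and $\frac d{dt}Y^2$ by $E+C_0\beta\varrho^2$. ∎

A dither might still turn an azimuth separation gradually into an elevation separation, which can be removed quickly. An invariant cone argument, of the kind familiar from hyperbolic dynamics, gives a condition that prevents this.

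**Proposition 3.** *Let two distinct solutions for $h$ satisfy (7) on $[s,T]$, with $P(s)\le Y(s)^2/2$. Suppose that*

$$
\int_{t_1}^{t_2}\Big(4C_0\beta-\frac\gamma2q_1^2\Big)dt\le\frac14\qquad\text{whenever } s\le t_1\le t_2\le T. \tag{11}
$$

*Then*

$$
Y(T)^2\ge Y(s)^2\exp\Big(-\frac12-6C_0\int_s^T\beta\,dt\Big)>0. \tag{12}
$$

**Proof.** Distinct solutions have $\varrho>0$. Hence $Y\neq0$ as long as $r:=P/Y^2\le1$. In that range, (9) and $E\ge\gamma q_1^2P$ give

$$
\dot r\le-E/Y^2+4C_0\beta\le-\gamma q_1^2r+4C_0\beta. \tag{13}
$$

Suppose that $r$ first reaches $1$ at $t_2$, and let $t_1<t_2$ be the last earlier time at which $r=1/2$. Integrating (13) and using (11) gives $1/2\le1/4$. Thus $r<1$ on $[s,T]$. By (9) and the first inequality in (13),

$$
\frac d{dt}\log Y^2\ge-E/Y^2-2C_0\beta\ge\dot r-6C_0\beta.
$$

Integration proves (12). ∎

We can now prove the lower bound.

**Proposition 4.** *Let $h,\hat h$ be separated. There is $c>0$ such that the following holds for every $\sigma\ge1$ and every control law (2). Fix either of these two properties of a solution on $[0,\infty)$:*

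$$
\text{(i)}\ \int_0^\infty|e|^2dt<\infty,\qquad\qquad\text{(ii)}\ \limsup_{t\to\infty}\ \sigma t\,|e(t)|^2\le c.
$$

*If one solution for $\hat h$ has the property, then the initial states whose solutions for $h$ have it form a Lebesgue null set.*

**Proof.** Fix $\eta\in(0,\eta_0]$. Let $F_n$ consist of the initial states whose solutions for $h$ satisfy $|e|,|q|\le\eta$ on $[n,\infty)$, together with

$$
\int_n^\infty|e|^2dt\le\eta\quad\text{in case (i)},\qquad |e(t)|^2\le\frac{2c}{\sigma t}\ \text{ for }t\ge n\quad\text{in case (ii)}.
$$

These sets increase with $n$, and by Lemma 1 they cover the set in question. Take $n$ so large that the given solution for $\hat h$ satisfies the same bounds. By (1), all these solutions have acceleration $O(\sigma)$ on $[n,\infty)$.

We claim that there is a time $s\ge n$ at which any two distinct solutions from $F_n$ satisfy $Y(s)^2<2P(s)$. Their states at time $s$ then lie on a set where $z_2$ is a Lipschitz function of $(\ell^\top z,q)$. Such a set is null in $\mathbb R^4$. The flow is a diffeomorphism onto its image, so $F_n$ is null as well. It remains to prove the claim.

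*Case (i).* Take $s=n$ and $\delta:=\max\{|e|,|\tilde e|,|\hat e|\}$, so that $\int_n^\infty\delta^2\le3\eta$. Young's inequality gives

$$
\dot e_1^4\le2\frac d{dt}(e_1\dot e_1^3)+9e_1^2\ddot e_1^2,
$$

and hence $\int_n^\infty q_1^4=O(\sigma^2\eta)$. Since $\delta q_1^2\le\delta^2+q_1^4$, Proposition 1 yields $\int_n^\infty\beta=O(\sigma^2\eta)$. Choose $\eta$, depending on $\sigma$, so small that (11) holds for all $T$. If $P(s)\le Y(s)^2/2$, then (12) keeps $Y$ away from zero. This contradicts Lemma 1.

*Case (ii).* Take $\eta=\eta_0$ and $\delta(t):=\sqrt{2c/(\sigma t)}$, with $n$ so large that $\delta(n)\le\eta_0$. Landau's inequality on $[t,\infty)$ gives

$$
|q|^2+|\tilde q|^2+|\hat q|^2\le C\sigma\delta. \tag{14}
$$

Hence $|G|+|Y|\le C't^{-1/4}$. Here and below, $C'$ may depend on $\sigma$ and $c$, but not on the solutions.

With $K:=t^{1/8}$, we have $\beta\le2Kq_2^2+\delta^2/K+\delta^2q_1^2+\delta^4$. Multiply (8) by $K$ and integrate $K\dot G$ by parts. The functions $KG$, $\dot KG$ and $K\delta$ are bounded by multiples of $t^{-1/8}$, $t^{-9/8}$ and $t^{-3/8}$, respectively. Therefore

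$$
\int_{t_1}^{t_2}\beta\,dt\le C's^{-1/8}+C's^{-3/8}\int_{t_1}^{t_2}q_1^2\,dt\qquad(n\le s\le t_1\le t_2).
$$

Thus a single large $s$ makes (11) hold for all $T$ and all pairs from $F_n$.

By (14), $\delta q_1^2\le2Cc/t$. Also $\delta^4\le\delta^2\le2c/t$. Integrating (8) without a weight now gives

$$
\int_s^T\beta\,dt\le C_1c\log T+C',
$$

where $C_1$ is independent of $c$, $\sigma$ and $u$. Choose $c:=1/(24C_0C_1)$. If $P(s)\le Y(s)^2/2$, then (12) bounds $Y(T)^2$ below by a positive multiple of $T^{-1/4}$. This contradicts $Y(T)^2\le C'^2T^{-1/2}$. ∎

**Remark 3.** The same estimates limit practical convergence, including that of periodic designs. Let the costs be separated, and let the three solutions satisfy (7) for all $t\ge s$ with a constant $\delta$. Then (8) and (14) give

$$
\int_s^{s+T}\beta\,dt=O(\sqrt{\sigma\delta}+\sigma\delta^2T).
$$

If $\sigma\delta$ is small and $P(s)\le Y(s)^2/2$, Proposition 3 shows that halving $|Y|$ takes at least a constant multiple of $1/(\sigma\delta^2)$ units of time.

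### 3.4 Convergence Analysis

We now analyze (3) and (4). The momentum shift $v$ below is the usual change of variables in vibrational control (Bullo, 2002; Suttner, 2021).

**Proposition 5.** *There is a constant $C$, depending only on the antenna and $\mu,h_M,h_\pm,R$, with the following property. For each $\sigma\ge1$ and all sufficiently large $t_0$, every admissible solution under (3) exists on $[0,\infty)$ and satisfies $\limsup_{t\to\infty}\sqrt{\sigma t}\,|e(t)|\le C$.*

**Proof.** Constants in $O(\cdot)$ have the same dependence as $C$. The symbol $o(\cdot)$ refers to $t_0\to\infty$ with $\sigma$ fixed, uniformly in $t\ge t_0$ and in the admissible data. Put

$$
\delta:=(\sigma t)^{-1/2},\qquad\lambda:=\sigma\delta,\qquad W(t):=-\int_t^\infty U\,ds.
$$

Then $\lambda\delta=1/t$, $\delta\le\lambda$ and $\lambda^{3/2}=o(\delta)$. Moreover, $U_1=O(\sqrt\lambda)$ and $U_2=O(t^{-1/2})$. Integration by parts gives $W_1=O(\delta)$ and $W_2=O(\delta^2)$.

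Before $t_0$, the kinetic energy decays exponentially. Hence $\dot\theta(t_0)$ is exponentially small, and $|e(t_0)|\le R_0$ with $R_0$ independent of $t_0$. Set

$$
L:=1+(1+h_M)/\mu,\qquad R_1:=2L(1+h_M)R_0+1.
$$

We work on the maximal interval $[t_0,T)$ on which $|e|<R_1$ and $|\dot\theta|<1$. On this interval, $\dot h=O(1)$, while $\ddot\theta$ and $\ddot h$ are $O(\sigma)$.

*Step 1: the velocities.* The variable $v:=M\dot\theta-hU$ is exponentially small at $t_0$ and satisfies

$$
\dot\theta=N(hU+v),\qquad\dot v=-D\dot\theta-\dot hU+\tfrac12m'\dot\theta_2^2\,\mathbf i. \tag{15}
$$

We use an elementary comparison. Suppose that $\dot\rho=-l(t)\rho+O(\psi)$, where $l\ge l_0>0$, $\psi>0$ and $\dot\psi\ge-l_0\psi/2$. If $\rho(t_0)=O(\psi(t_0))$, then $\rho=O(\psi)$.

First take $\rho:=v_2+W_2(d_2h/m+\dot h)$. By (15), $\dot\rho=-(d_2/m)\rho+O(1/t)$. Hence $v_2=O(1/t)$ and $\dot\theta_2=O(t^{-1/2})$.

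Next take $\rho:=v_1+d_1hW_1/I_y$. Then

$$
\dot\rho=-\frac{d_1}{I_y}\rho-U_1\dot h+O(\delta)
=-\Big(\frac{d_1}{I_y}+o(1)\Big)\rho+O\big(\delta+\lambda|\partial_1h(\theta)|\big).
$$

Comparison with $\psi=\lambda$ gives $v_1=O(\lambda)$ and $\dot\theta=O(\sqrt\lambda)$. It follows that $\psi:=\delta+\lambda|\partial_1h(\theta)|$ satisfies $|\dot\psi|\le\psi/t+O(\lambda^{3/2})=o(\psi)$. A second comparison gives $v_1=O(\delta+\lambda|\partial_1h(\theta)|)$.

*Step 2: the slow variables.* Define

$$
Z:=\begin{bmatrix}U_1h\,\partial_2h/m\\ \dot\theta_1\partial_1h\end{bmatrix},\qquad
\vartheta:=\theta+D^{-1}(v+W_2Z),\qquad\xi:=\partial_1h(\vartheta),\qquad y:=\vartheta_2-\theta_{2*},
$$

where $Z$ is evaluated at $\theta$. Step 1 and $|\partial_1h(\theta)|\le|\xi|+h_M|\theta-\vartheta|$ give

$$
|\theta-\vartheta|=O(\delta+\lambda|\xi|). \tag{16}
$$

Also $\dot Z_1=O(\sigma)$ and $\dot Z_2=O(\sigma(\delta+|\xi|))$. In $D\dot\vartheta$, the term $U_2Z$ cancels the leading cross terms of $-\dot hU$. What remains is

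$$
\begin{aligned}
d_1\dot\vartheta_1&=-\big(hU_1^2/I_y+O(\lambda^{3/2})\big)\partial_1h(\theta)+O(1/t),\\
d_2\dot\vartheta_2&=-\big(hU_2^2/m+O(t^{-3/2})\big)\partial_2h(\theta)+O((\delta+|\xi|)/t).
\end{aligned} \tag{17}
$$

Write $\nabla h(\vartheta)=\bar H(\vartheta-\theta_*)$, where $\bar H$ is the mean Hessian along the segment. Eliminating $\vartheta_1-\theta_{1*}$ gives

$$
\partial_2h(\vartheta)=\Sigma y+O(|\xi|),\qquad|\vartheta-\theta_*|\le L(|\xi|+|y|), \tag{18}
$$

where the Schur complement $\Sigma$ lies in $[\mu,h_M]$. Since $\dot\vartheta_2=O(1/t)$, equations (16)–(18) imply

$$
\begin{aligned}
\tfrac d{dt}|\xi|&\le-\big(c_0U_1^2-o(\lambda)\big)|\xi|+O(\lambda\delta),\\
\tfrac d{dt}|y|&\le-\big(c_0U_2^2-o(1/t)\big)|y|+O((\delta+|\xi|)/t).
\end{aligned} \tag{19}
$$

*Step 3: integration.* We have $c_0U_1^2=2\lambda(1-\cos2\phi_1)$ and $c_0U_2^2=2(1-\cos2\phi_2)/t$. The cosine terms integrate to $o(1)$ over every subinterval of $[t_0,\infty)$. For large $t_0$, the transition factors of (19) from $s$ to $t$ are therefore at most $2\exp(-\int_s^t\lambda)$ and $2s/t$.

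Using $\dot\delta\ge-\lambda\delta/2$ and $\lambda\ge t^{-1/2}$, we obtain

$$
|\xi(t)|\le2|\xi(t_0)|\exp\big(-2(\sqrt t-\sqrt{t_0})\big)+O(\delta).
$$

The exponential has integral $\sqrt{t_0}+1/2$ over $[t_0,\infty)$, and $\int_{t_0}^t\delta\le2t\delta(t)$. Hence

$$
|y(t)|\le2t_0|y(t_0)|/t+O(\delta+\sqrt{t_0}/t).
$$

By (16) and (18), $|e|\le2L(1+h_M)R_0+o(1)$. Also $\dot\theta=o(1)$. Thus $T=\infty$ for large $t_0$. The same bounds give $\limsup_{t\to\infty}|e|/\delta=O(1)$. ∎

Without the centrifugal term, the rate improves.

**Proposition 6.** *Let $I_x=I_z$ and $\sigma\ge1$. For all sufficiently large $t_0$, every admissible solution under (4) exists on $[0,\infty)$ and satisfies $|e(t)|=O(1/t)$.*

**Proof.** Now $M$ is constant. Use the preceding setup with $R_1:=2\sqrt\chi R_0+1$, where $\chi$ is the condition number of $MD$. The argument for $v_2$ applies to both components, so $v=O(1/t)$ and $\dot\theta=O(t^{-1/2})$. Put $\vartheta:=\theta+D^{-1}v$ and $F:=h\nabla h$. By (15),

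$$
D\dot\vartheta=-U\dot h=-UU^\top NF(\vartheta)+O(t^{-3/2}|\vartheta-\theta_*|+t^{-2}).
$$

Integration by parts gives $UU^\top=\frac{a^2}{2t}I_{2\times2}+\dot\Gamma$ with $\Gamma=O(t^{-3/2})$. Since $\dot\vartheta=O(1/t)$, the variable $x:=\vartheta-\theta_*+D^{-1}\Gamma NF(\vartheta)$ satisfies

$$
MD\dot x=-\frac{a^2}{2t}F(\theta_*+x)+O(t^{-3/2}|x|+t^{-2}).
$$

Let $V:=(x^\top MDx)^{1/2}$. Then $x^\top F(\theta_*+x)\ge\mu h_-|x|^2\ge c_0V^2$, so

$$
\dot V\le-\big(2/t-O(t^{-3/2})\big)V+O(t^{-2}).
$$

It follows that $V(t)\le2(t_0/t)^2V(t_0)+O(1/t)$. For large $t_0$, this gives $T=\infty$ and the stated rate. ∎

**Remark 4.** No exponent larger than $1$ is possible in Proposition 6. If $e\to0$ and $\int_0^\infty|e|<\infty$, then $\int_n^\infty|\dot e|^2\le|e(n)^\top\dot e(n)|+C\sigma\int_n^\infty|e|$. This bound replaces Proposition 1 in case (i) of Proposition 4, with $F_n$ defined by $\int_n^\infty|e|\le\eta$. Hence such solutions start in a null set, for every antenna and every bounded dither.

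Combining the two bounds gives the main result.

**Proposition 7.** *Consider (1)–(2) with the admissible costs and initial states of Section 2.2. If $I_x\ne I_z$, there are $c_-,c_+>0$ such that*

$$
c_-\,\sigma^{-1/2}\le\mathcal V(\sigma)\le c_+\,\sigma^{-1/2}\qquad\text{for all }\sigma\ge1.
$$

*If $I_x=I_z$, then $\mathcal V(\sigma)=0$, and the error can be made $O(1/t)$.*

**Proof.** Propositions 5 and 6 give the upper bounds. For $I_x\ne I_z$, the two costs $h_-+\frac\mu2|\theta-\theta_*|^2$ with $\theta_*=[\pm\pi/4\ \ 0]^\top$ are admissible and separated. The admissible initial states have positive measure. By Proposition 4, every dither therefore leaves some admissible solution without property (ii). Take $c_-=\sqrt c$. ∎

## 4. Illustrative Example

Take the values reported by Wang et al. (2025): $I_x=0.0833$, $I_y=0.3083$ and $I_z=0.15$ in SI units, with $h=\frac12|e|^2+h_*$, $\theta_*=[\pi/4\ \ \pi/2]^\top$ and $h_*=0.2$. Since $m'(\pi/4)=-0.0667\neq0$, any two positive values of $h_*$ give separated costs.

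Fix any bounded dither. By Proposition 4, at most one value of $h_*$ allows $\int_0^\infty|e|^2dt<\infty$ on a non-null set of initial states. Likewise, at most one allows $\sqrt t\,|e|\to0$ on such a set. For every other $h_*$ and almost every initial state, the solution either escapes in finite time or satisfies

$$
\int_0^\infty\big(h(\theta(t))-h_*\big)\,dt=\infty,\qquad\limsup_{t\to\infty}\sqrt t\,|e(t)|>0.
$$

The accumulated signal loss is thus infinite.

Now attach two point masses of $0.5$ kg to the body $z$-axis, at distance $\sqrt{0.0667}\approx0.258$ m on either side of the mass center. This makes $I_x=I_z$. By Proposition 6, the dither (4) then gives a finite accumulated loss for all admissible data. The balance must be exact for this asymptotic improvement.

## 5. Conclusion

For the antenna (1) and positive, strongly convex costs with bounded Hessian, we have found the best worst-case rate obtainable by multiplying the measured cost by a bounded dither. It has order $(\sigma t)^{-1/2}$ when $I_x\ne I_z$, and the exponent of $t$ doubles when $I_x=I_z$. The loss comes from the centrifugal torque of the azimuth search, and no choice of waveform avoids it. The lower bound relies on the multiplicative form of (2). Whether it persists for general memoryless laws $\tau=F(t,h)$ is left open.
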